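# Learning Multiple Models in Polynomial Time from Logarithmically Many Examples per Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Model Learning asks for $k$ models that explain a mixed population, given a method for fitting one model to weighted data. The usual generic algorithms alternate between weights and models, and can end at a bad local optimum.

We give a generic alternation that provably finds good models, in polynomial time, when every data point is a small batch of independent examples from one of $k$ classes. It applies to any base learner that works from approximate averages of vector statistics, such as gradients. We assume that these statistics have bounded mean and covariance in each class, and that class frequencies are bounded below. No initialization or separation is needed, and an inverse polynomial rate of outliers is tolerated.

For convex losses on a bounded domain, with gradient noise and diameter of unit scale, $O(\varepsilon^{-2}\log k)$ examples per point give every class an $\varepsilon$-optimal model, in any dimension, when the remaining parameters are polynomial in $k$. We show that this order is necessary for any method using polynomially many points. For mixed linear regression with well conditioned covariates of bounded kurtosis and symmetric noise, the batch size needed in polynomial time drops from about $\sqrt k$ to $\log k$.

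## 1 Introduction

Clustering, regression clustering and the training of a few shared models for many users have a common structure. The data come from several classes, and fitting one class would be routine if its members were known. Vainsencher, Mannor and Xu [1] proposed to treat such problems together. Each model receives a well spread distribution of weights over the data, and a base learner fits it to these weights. A new type of model should then require only a new base learner.

This program lacks a guarantee that the right weights are found. The robustness theorem of [1] concerns global minimizers of a non-convex loss, and the experiments there rely on restarts. Can we turn a method for one model into a polynomial time method for $k$ models, without looking inside the model class?

Some restriction is unavoidable, since a single noisy example may say almost nothing about its class. We consider data points that consist of $b$ independent examples from the same class: the records of one user, or the measurements of one device. If $b$ is of the order of the dimension $d$, each point can be fitted separately. For linear regression, spectral methods reduce this to about $\sqrt k$. Merely naming the class of a point takes $\log k$ bits. We show that order $\log k$ examples suffice.

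Our algorithm defines weights through *tests*, which examine two data points and decide whether they can share a model. The base learner is run on these weights. Whenever it requests an average on which the weighted points disagree, we learn a test that exposes the disagreement, and reset the weights. The contributions are:

1. **A general reduction.** Any base learner that adaptively queries averages of statistics with bounded mean and covariance can be run for all classes at once (Theorem 1). At most $k^2$ alternations are needed, and at most $k$ models are returned. Class frequencies may be unequal and unknown, subject to a known lower bound.

2. **Small data points.** The required $b$ is logarithmic in $k$ and in the number of queries, and does not depend on $d$. We derive guarantees for general convex losses (Theorem 2) and for regression clustering (Theorem 3).

3. **Fat tails and outliers.** Only two moments of the queried statistics are used, and the classes may have unrelated distributions. Arbitrary outliers are allowed at a small inverse polynomial rate, independent of $d$.

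4. **Optimality.** With $o(\varepsilon^{-2}\log k)$ examples per point, the convex problem requires more than polynomially many points, regardless of running time (Theorem 4).

### 1.1 Relation to previous work

For general losses, convergence results for alternating minimization and EM assume a good starting point [2, 3]. Bad local optima occur even for well separated Gaussians [4]. The seeding method of [5] removes the need for a starting point when the loss of each single data point is smooth and strongly convex, which for regression requires $b\ge d$. Our bounded gradient covariance assumption follows [6]. The bounds there degrade polynomially in the inverse class frequency, so averaging within a point compensates only when $b$ is polynomial in $k$.

Small batches have been studied most for linear regression. Kong et al. [7] give a polynomial time method that needs some points with about $\sqrt k$ examples. Jain et al. [8] obtain this size with class dependent covariate distributions. Under stronger moment assumptions, sum-of-squares methods reach size about $k^{1/t}$ in time exponential in $t\log k$ [9, 10], so logarithmic size costs quasi-polynomial time. Moment methods for repeated observations need either linearly independent class means [11], or $2k-1$ examples per point and a sample exponential in $k$ [12].

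We know of no earlier polynomial time method with logarithmic $b$ under second moment assumptions. On the other hand, [7, 8] use far fewer data points than we do, and [6, 9, 10] tolerate many more outliers.

Our main borrowed tool is the iterated projection of tensor powers, due to Liu and Li [13] and developed further in [14]. Liu and Li use it to test whether two samples come from the same component, in mixtures of Gaussians or of translates of one Poincaré distribution. We add three ingredients:

- Repeated examples allow us to truncate the tensors without increasing the rank of their cross moment, so distant classes are harmless.
- A maximum over subsets of examples gives exponentially small error probability from two moments.
- The alternation answers an adaptive sequence of queries while $b$ grows only with the logarithm of its length.

Viewing gradient methods as statistical query algorithms follows [15]. Clipping regression residuals follows [8], and our lower bound is in the spirit of [16].

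## 2 Formulation

Norms are Euclidean, and $C$ denotes an absolute constant that may change between statements. Running times count arithmetic operations, symmetric eigendecompositions of polynomial size, and evaluations of statistics. We write $\mathbb E_i$ for expectation under class $i$.

**Definition 1.** The *classes* are distributions $D_1,\dots,D_k$ on a space $\mathcal Z$, with frequencies $p_i\ge\theta$. A *clean data point* $x=(z_1,\dots,z_b)$ is obtained by drawing a hidden class $i\sim p$, and then $b$ independent *examples* from $D_i$. Points are drawn independently on request. Each is replaced, independently with probability $\eta$, by an arbitrary *outlier*, chosen by an adversary who sees everything that has happened so far.

**Definition 2.** Fix $G\ge1$. A *query* is a function $\phi:\mathcal Z\to\mathbb R^d$ such that

$$\|\mathbb E_i\phi\|\le G,\qquad \operatorname{Cov}_i(\phi)\preceq I\qquad\text{for all } i .$$

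An answer $a\in\mathbb R^d$ is *$\varepsilon$-accurate for class $i$* if $\|a-\mathbb E_i\phi\|\le\varepsilon$. A *base learner* $\mathcal A$ makes at most $T$ queries, each chosen in light of the previous answers, and returns a model. Its requests must be valid queries whatever answers it receives.

The covariance is bounded in each direction, so its trace may be as large as $d$. A single data point therefore cannot in general answer a query unless $b$ is of order $d/\varepsilon^2$.

**Example 1.** The definition covers the following learners.

- In *clustering*, the learner makes one query, $\phi(z)=z$.
- A *first order method* queries $\phi(z)=\nabla\ell(z,m)$ at its successive iterates $m$. The loss need not be convex.
- In *regression clustering*, it queries covariates multiplied by clipped residuals.

The parameters $k,\theta,G,T$ are known to the algorithm. Our main result is the following.

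**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $Q=kTG/(\theta\varepsilon\delta)$. Suppose that*

$$b\ge C\varepsilon^{-2}\log Q,\qquad \eta\le Q^{-C}.$$

*Algorithm 1 uses $\operatorname{poly}(d,Q)$ data points and time, in addition to at most $k^3$ runs of $\mathcal A$. With probability at least $1-\delta$, it returns at most $k$ completed runs such that, for every class $i$, all answers in one of these runs are $\varepsilon$-accurate for class $i$.*

Thus any guarantee that $\mathcal A$ has for one class under $\varepsilon$-accurate answers holds for every class.

### 2.1 Two properties of repeated examples

The first property is a standard one. Two statistics computed from disjoint examples have a cross moment of low rank, however large their noise is.

**Lemma 1.** *Let a label $\lambda$ take at most $K$ values, with probabilities $q_\lambda$. Given $\lambda$, let $Y,Y'$ be independent vectors with common mean $y_\lambda$. Suppose that a symmetric matrix $\hat\Gamma$ is within $\omega$ of $\mathbb E\,YY'^\top$ in operator norm. Let $U$ be the span of its eigenvectors with eigenvalue greater than $\omega$. Then*

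$$\dim U\le K,\qquad q_\lambda\operatorname{dist}(y_\lambda,U)^2\le2\omega\quad\text{for all }\lambda .$$

This reduces a query to $k$ dimensions. Comparing the averages of two points in that space would still require $b$ to be polynomial in $k$. The second property removes this cost.

**Definition 3.** A *$(\rho,\beta)$-test* for a query $\psi$ accepts or rejects an ordered pair of data points, without reading the last example of either. For independent clean points of any classes $i,l$, it must

- accept with probability at least $1-\beta$ if $\|\mathbb E_i\psi-\mathbb E_l\psi\|\le\rho/16$;
- reject with probability at least $1-\beta$ if $\|\mathbb E_i\psi-\mathbb E_l\psi\|\ge\rho$.

**Lemma 2.** *Let $\psi$ be a query with values in $\mathbb R^k$, and let $0<\rho\le1$, $0<\beta\le1/4$ and $b\ge C\rho^{-2}\log(kG/(\rho\beta))$. From $\operatorname{poly}(kG/(\theta\rho\beta))$ clean unlabeled points, one can construct a function that is a $(\rho,\beta)$-test with probability at least $1-\beta$. The time to construct and to evaluate it obeys a bound of the same form.*

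The idea is to take the tensor product of $t$ independent estimates of the difference between the two class means. Signal and directional noise are both raised to the power $t$. There are only $k^2$ possible signals, so after projection onto their span the noise is summed over only $k^2$ directions. For $t$ of order $\log k$, a constant signal to noise ratio in each factor overcomes this sum. The projection is built one factor at a time, as in [13], using Lemma 1. Both lemmas are proved in Appendix A.

### 2.2 An alternating algorithm

The algorithm stores a list of tests, initially empty. A point *agrees* with another if no stored test rejects the pair. A *pool* is a set of $n$ fresh points. We set

$$\rho=\frac{\varepsilon}{64},\qquad J=3k^3T,\qquad n=\left\lceil\frac{400Jk^2}{\theta\varepsilon^2\delta}\right\rceil,\qquad\beta=\frac{\delta}{8J^3n^2}.\tag{2.1}$$

Every subspace and every test is learned from fresh points.

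---

**Data:** a source of data points and a base learner $\mathcal A$.
**Result:** at most $k$ models.

A *round* consists of two steps.

1. **Set the weights.** Start with no *anchors*, and draw a pool. If some point agrees with no anchor, make the first such point an anchor and repeat with a new pool. Otherwise, for each anchor $a_j$, define $w_j(x)=1$ if $x$ agrees with $a_j$, and $w_j(x)=0$ if it does not.

2. **Fit the models.** For each $j$, run $\mathcal A$ from its start, treating each query $\phi$ as follows.
   - (a) Find a subspace of dimension at most $k$ that lies within $\varepsilon/4$ of every $\mathbb E_i\phi$ (Appendix B.1). Let $\psi$ be the projection of $\phi$ onto it.
   - (b) Learn a $(32\rho,\beta)$-test for $\psi$. Then draw a pool, and keep its points with $w_j=1$.
   - (c) If the test rejects a pair of distinct kept points, learn and store a $(\rho,\beta)$-test for $\psi$, and **begin a new round**.
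   - (d) Otherwise, answer with the average of $\psi$ over the last examples of the kept points, or with $0$ if there are none.

Return the runs of the first completed round. Abort if a round needs more than $k$ anchors, or if more than $k^2$ rounds are needed.

**Algorithm 1:** Alternating between tests and models

---

Progress is measured by the number of pairs of classes that the stored tests tell apart. Each new round adds a pair, so the alternation ends. Classes that are never told apart may share a model, since they agree on everything that the base learner asked in fitting it. Appendix B turns this into a proof of Theorem 1.

## 3 Convex losses and regression clustering

We first apply Theorem 1 to an arbitrary convex loss. Write $L_i(m)=\mathbb E_i\,\ell(z,m)$, assumed finite.

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^d$ be closed and convex, with diameter at most $R$ and an efficient projection. Let $\ell(z,\cdot)$ be convex, with computable subgradients satisfying*

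$$\|\mathbb E_i\nabla\ell(z,m)\|\le\Lambda,\qquad\operatorname{Cov}_i(\nabla\ell(z,m))\preceq\sigma^2I$$

*for all $i$ and all $m\in\mathcal M$, where $\Lambda\ge\sigma$. Let $0<\varepsilon\le\sigma R$, $0<\delta\le 1/2$ and $Q=k\Lambda R/(\theta\varepsilon\delta)$. Suppose that*

$$b\ge C\,\frac{\sigma^2R^2}{\varepsilon^2}\log Q,\qquad\eta\le Q^{-C}.$$

*Then with $\operatorname{poly}(d,Q)$ points and time one can find at most $k$ models $m_j$ such that, with probability at least $1-\delta$,*

$$\min_jL_i(m_j)\le\inf_{m\in\mathcal M}L_i(m)+\varepsilon\qquad\text{for every class }i .$$

No smoothness or strong convexity is required. Each class is compared with the best model for that class alone.

In regression the gradient noise shrinks as the model improves. The radius $R$ then enters the batch size only through an iterated logarithm.

**Theorem 3.** *In class $i$, let the examples be $(u,y)$ with $y=\langle u,m_i^*\rangle+\zeta$ and $\|m_i^*\|\le R$. Assume that*

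$$I\preceq\mathbb E_i\,uu^\top\preceq\kappa I,\qquad\mathbb E_i\langle u,v\rangle^4\le K\left(\mathbb E_i\langle u,v\rangle^2\right)^2\quad\text{for all }v .$$

*Assume also that, given $u$, the noise $\zeta$ is symmetric with $\mathbb E_i[\,|\zeta|\mid u]\le\sigma$. Let $0<\varepsilon<R$, $0<\delta\le1/2$ and*

$$B=\kappa^3\left(K\kappa+\sigma^2/\varepsilon^2\right),\qquad Q=\frac{kB\log(3R/\varepsilon)}{\theta\delta}.$$

*If $b\ge CB\log Q$ and $\eta\le Q^{-C}$, then with $\operatorname{poly}(d,Q)$ points and time one can find at most $k$ vectors such that, with probability at least $1-\delta$, every $m_i^*$ is within $\varepsilon$ of one of them.*

The distributions of covariates and noise may differ between classes. If the covariates are centered and the noise is independent of them, symmetry can be arranged by subtracting examples in pairs. This changes the parameters by constant factors. Both theorems are proved in Appendix C.

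## 4 The number of examples that is necessary

One might hope that many data points could compensate for still smaller $b$. Polynomially many cannot, even without outliers and with equal class frequencies.

**Theorem 4.** *For every $A>0$ there is $c>0$ such that the following holds for all sufficiently large powers of two $k$ and all $0<\varepsilon\le1/4$. There is a family of instances of Theorem 2, with*

$$d=8\log_2k,\quad\theta=1/k,\quad\sigma=\Lambda=1,\quad R=2,\quad\eta=0,$$

*on which no algorithm using at most $k^A$ points of size $b\le c\,\varepsilon^{-2}\log_2k$ achieves the conclusion of that theorem with probability at least $1/2$ for every instance.*

When $\varepsilon$ and $\delta$ are at least inverse polynomial in $k$, Theorem 2 solves these instances with $\operatorname{poly}(k)$ points and $b=O(\varepsilon^{-2}\log k)$. In this range, the batch size at which polynomial time becomes possible has the same order as the size at which a polynomial sample becomes possible. For the proof see Appendix D.

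## 5 Conclusion

When data points contain repeated examples, a method for one model that works from approximate averages can be turned into a polynomial time method for $k$ models. The cost in examples per point is logarithmic in $k$, which is optimal for convex losses. No starting point or separation is needed.

The result has limits. The polynomials have large degree, and the tolerated outlier rate is correspondingly small. The weights come from learned tests, so we make no claim about the convergence of the particular iteration in [1]. We also observe the averages that the base learner requests, rather than only its output. A natural next question is whether an outlier rate proportional to $\theta$ can be tolerated at the same batch size.

# Supplementary Material

## A Learning a test: proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* The matrix $\Gamma=\mathbb E\,YY'^\top=\sum_\lambda q_\lambda y_\lambda y_\lambda^\top$ has rank at most $K$. By Weyl's inequality, $\hat\Gamma$ has at most $K$ eigenvalues above $\omega$. For a unit vector $v\perp U$,

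$$q_\lambda\langle y_\lambda,v\rangle^2\le v^\top\Gamma v\le v^\top\hat\Gamma v+\omega\le2\omega .$$

Maximizing over $v$ gives the claim. $\square$

We turn to Lemma 2. Write $\mu_i=\mathbb E_i\psi$, and set

$$n_\rho=\lceil\log_2(2G/\rho)\rceil,\qquad\beta'=\beta/n_\rho,\qquad t=\lceil\log_2(k^2/\beta')\rceil\ge2,\qquad h=\lceil512/\rho^2\rceil .$$

The assumption on $b$ gives $b>2th$. We divide the first $2th$ examples of every point into $2t$ blocks of size $h$.

Fix a scale $r\ge\rho$. We construct a rule that accepts pairs whose class means are within $r/16$, and rejects those at distance between $r$ and $2r$.

For a pair of independent clean points, let $g_s$ be the difference of their averages of $\psi$ on block $s$, divided by $r$. The label of the pair is its ordered pair of classes $(i,l)$. There are $k^2$ labels, each of probability at least $\theta^2$. Given the label, $g_1,\dots,g_{2t}$ are independent and identically distributed, with

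$$\mathbb E\,g_s=\nu:=\frac{\mu_i-\mu_l}{r},\qquad\operatorname{Cov}(g_s)\preceq\frac{2}{hr^2}I\preceq\frac1{256}I .$$

The second moment matrix of $g_1\otimes\dots\otimes g_s$ is $(\mathbb E\,g_1g_1^\top)^{\otimes s}$. Consequently every fixed matrix $M$ satisfies, given the label,

$$\mathbb E\|M(g_1\otimes\dots\otimes g_s)\|^2\le\|M\|_F^2\left(\|\nu\|^2+\tfrac1{256}\right)^s.\tag{A.1}$$

### A.1 The projection

**Lemma 3.** *Let $\xi=2^{-7t}$. With $\operatorname{poly}(k,2^t,1/\theta)$ clean points one can construct, with probability at least $1-\beta'$, a matrix $P$ with at most $k^2$ orthonormal rows such that*

$$\|\nu^{\otimes t}-P^\top P\nu^{\otimes t}\|\le2^{t+1}\xi\qquad\text{for every label with }\|\nu\|\le2 .$$

*The matrix is represented implicitly, and can be applied to a product of $t$ vectors in time $\operatorname{poly}(k,t)$.*

*Proof.* We define $P_0=1$ and $P_s=U_s^\top(P_{s-1}\otimes I_k)$, where $U_s$ has at most $k^2$ orthonormal columns, and take $P=P_t$. Each $P_s$ has orthonormal rows. It is applied through the recursion

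$$P_s(g_1\otimes\dots\otimes g_s)=U_s^\top\big(P_{s-1}(g_1\otimes\dots\otimes g_{s-1})\otimes g_s\big),$$

which involves only vectors of dimension at most $k^3$.

Given $P_{s-1}$, we choose $U_s$ as follows. For a fresh pair of points, let

$$Z=(P_{s-1}\otimes I_k)(g_1\otimes\dots\otimes g_s),\qquad Y=Z\,\mathbf 1\{\|Z\|\le H\},\qquad H=k^35^t/\xi .$$

Define $Y'$ in the same way from blocks $s+1,\dots,2s$. For every label, including those with large $\|\nu\|$, the vectors $Y,Y'$ are conditionally independent and identically distributed.

Put $\omega=\theta^2\xi^2/2$. Let $\hat\Gamma$ be the symmetrized average of $YY'^\top$ over $N=\lceil tH^4/(\beta'\omega^2)\rceil$ independent pairs. Its mean squared Frobenius error is at most $H^4/N$, so its error exceeds $\omega$ with probability at most $\beta'/t$. Let $U_s$ be an orthonormal basis of the subspace in Lemma 1. We abort if its dimension exceeds $k^2$, which can happen only when the estimate fails.

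Suppose that all $t$ estimates succeed, and fix a label with $\|\nu\|\le2$. Expectations below are conditional on this label. By Lemma 1, $\mathbb EY$ is within $\xi$ of the span of $U_s$. By (A.1),

$$\|\mathbb EZ-\mathbb EY\|\le\mathbb E\|Z\|^2/H\le k^35^t/H=\xi .$$

Hence $\mathbb EZ=(P_{s-1}\otimes I_k)\nu^{\otimes s}$ is within $2\xi$ of that span.

Let $E_s=\|\nu^{\otimes s}-P_s^\top P_s\nu^{\otimes s}\|$. The row space of $P_s$ lies in that of $P_{s-1}\otimes I_k$. By Pythagoras,

$$E_s^2=\|\nu\|^2E_{s-1}^2+\|(I-U_sU_s^\top)\,\mathbb EZ\|^2\le4E_{s-1}^2+4\xi^2 .$$

Since $E_0=0$, this gives $E_t^2\le4^{t+1}\xi^2$. $\square$

### A.2 The test

Fix a matrix $P$ satisfying Lemma 3. For a set $S\subset[2t]$ of size $t$, let $g_S=\bigotimes_{s\in S}g_s$, in increasing order. There are at most $4^t$ such sets. The rule at scale $r$ is:

$$\text{reject if and only if}\quad\max_S\|Pg_S\|>4^{-t}.$$

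*Close classes.* Suppose $\|\nu\|\le1/16$. By (A.1), $\mathbb E\|Pg_S\|^2\le k^2128^{-t}$. Markov's inequality and a union bound show that the probability of rejection is at most

$$4^t\cdot16^t\cdot k^2128^{-t}=k^22^{-t}\le\beta' .$$

*Classes at the given scale.* Suppose $1\le\|\nu\|\le2$, and let $u=\nu/\|\nu\|$. Call block $s$ *bad* if $\langle u,g_s\rangle<1/2$. By Chebyshev's inequality, this has probability at most $1/64$. The blocks are independent, so the probability of $t$ or more bad blocks is at most $4^t64^{-t}=16^{-t}$. Outside this event, some $S$ satisfies

$$\langle u^{\otimes t},g_S\rangle\ge2^{-t}.$$

Write $u^{\otimes t}=P^\top Pu^{\otimes t}+v$. Since $\|\nu\|\ge1$, Lemma 3 gives $\|v\|\le2^{t+1}\xi$. Applying (A.1) with $M=v^\top$,

$$\Pr\Big(\max_S|\langle v,g_S\rangle|\ge4^{-t}\Big)\le4^t\cdot16^t\cdot5^t\cdot4^{t+1}\xi^2\le4\cdot12^{-t}.$$

Outside both events, the set $S$ found above satisfies

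$$\|Pg_S\|\ge\langle Pu^{\otimes t},Pg_S\rangle>2^{-t}-4^{-t}\ge4^{-t}.$$

The rule therefore accepts with probability at most $16^{-t}+4\cdot12^{-t}\le2^{-t}\le\beta'$.

*All scales.* Construct the rules for $r=\rho,2\rho,\dots,2^{n_\rho-1}\rho$. All constructions succeed with probability at least $1-\beta$. Apply all the rules to the same blocks, and reject if any of them does.

A pair at distance at most $\rho/16$ is rejected with probability at most $n_\rho\beta'=\beta$. Any distance between $\rho$ and $2G$ lies in $[r,2r]$ for one of the scales, so such a pair is rejected with probability at least $1-\beta'$. No larger distance occurs.

Finally, $2^t\le2k^2n_\rho/\beta$. The sample sizes and the enumeration of the sets $S$ are therefore polynomial, as claimed. This proves Lemma 2. $\square$

## B The alternation: proof of Theorem 1

Because of the abort rules, Algorithm 1 draws at most $k^2(k+1+kT)\le J$ pools. It computes at most $J$ subspaces, and learns at most $k^3T+k^2\le J$ tests.

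The quantities $n$, $1/\beta$ and $1/\rho$ in (2.1) are polynomial in $Q$. Thus Lemma 2 applies under the assumption on $b$, after identifying the range of each $\psi$ with a subspace of $\mathbb R^k$. We exclude four kinds of failure, each of total probability at most $\delta/4$.

### B.1 Subspaces and outliers

We use the following result on robust mean estimation [17]. Let $\eta_0$ be less than a small absolute constant, and let a distribution on $\mathbb R^{D}$ have covariance at most $v^2I$. Take $\operatorname{poly}(D,1/\eta_0,\log(1/\delta_0))$ independent samples, of which at most a fraction $\eta_0$ are replaced arbitrarily. Then a polynomial time algorithm finds the mean within $Cv\sqrt{\eta_0}$, with probability at least $1-\delta_0$.

In step 2(a), apply this to $\phi(z_1)\otimes\phi(z_2)$. Its second moment matrix is at most $(G^2+1)^2I\preceq4G^4I$. For a suitable $\eta_0=1/\operatorname{poly}(Q)$, we obtain Frobenius error at most $\omega=\theta\varepsilon^2/32$. After symmetrizing, Lemma 1 gives a subspace of dimension at most $k$ within $\varepsilon/4$ of all class means. We abort if the dimension is larger.

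By Markov's inequality, the outlier fraction in this sample exceeds $\eta_0$ with probability at most $\eta/\eta_0$. Taking $\delta_0=\delta/(8J)$ and using $\eta\le Q^{-C}$, all subspaces are correct except with probability $\delta/4$.

Outside step 2(a), the algorithm draws only $\operatorname{poly}(Q)$ points. Except with probability $\delta/4$, none is an outlier. By coupling, we may analyze the process in which these points are never replaced.

### B.2 Tests and pools

Say that a test *errs* on a pair if it rejects in the first case of Definition 3, or accepts in the second. For each learned test, consider all ordered pairs of distinct points among the next $Jn$ pool points. These points are independent of the test. The probability that some construction fails, or that some test errs on such a pair, is at most

$$J\beta+J(Jn)^2\beta\le\delta/4 .$$

This covers every comparison that the algorithm makes. In particular, anchors are chosen anew in each round, after all stored tests were learned.

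Given the anchors and the stored tests, call class $i$ *attached* to anchor $j$ if a fresh point of class $i$ has $w_j=1$ with probability at least $1/(2k)$. We bound three events for each pool, conditionally on the past.

1. *Step 1 ends although some class is attached to no anchor.* Fix such a class. A fresh point belongs to it and agrees with no anchor with probability at least $\theta/2$. So this event has probability at most $e^{-n\theta/2}\le2/(n\theta)$.

2. *In step 2(b), some class attached to $j$ has fewer than $n\theta/(4k)$ kept points.* Each such count is binomial, with mean at least $n\theta/(2k)$. By Chernoff's bound, this event has probability at most $ke^{-n\theta/(16k)}\le16k^2/(n\theta)$.

3. *At least $n\theta/(4k)$ points are kept, but the average in step 2(d) is more than $\varepsilon/4$ from the average of their class means.* Condition on the classes and on all but the last example of each point. This determines the kept set. The last examples remain independent, and $\psi$ has total variance at most $k$ in every class. By Markov's inequality, this event has probability at most $64k^2/(n\theta\varepsilon^2)$.

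By (2.1), these probabilities sum to at most $\delta/4$ over all pools.

### B.3 Termination and accuracy

Assume that none of the failures above occurs.

*There are at most $k$ anchors in a round.* Two points of the same class agree, so the anchors belong to distinct classes.

*There are at most $k^2$ rounds.* Define

$$\Delta(i,l)=\max_\psi\|\mathbb E_i\psi-\mathbb E_l\psi\|,$$

where $\psi$ ranges over the queries with a stored test, and the empty maximum is zero. This is a pseudometric on the classes, and it never decreases.

If a point agrees with an anchor, their classes are at distance less than $\rho$. Hence the classes $i,l$ of any two kept points satisfy $\Delta(i,l)<2\rho$. If the $(32\rho,\beta)$-test rejects these two points, then $\|\mathbb E_i\psi-\mathbb E_l\psi\|>2\rho$. Storing the test for $\psi$ therefore raises $\Delta(i,l)$ above $2\rho$ permanently. This can happen at most $\binom k2$ times, so the algorithm completes a round without aborting.

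*The answers are accurate.* Fix a class $i$. In the completed round it is attached to some anchor $j$. Consider any query $\phi$ of run $j$.

The kept set contains at least $n\theta/(4k)$ points of class $i$. No kept pair was rejected, so every class $l$ present in the set satisfies

$$\|\mathbb E_l\psi-\mathbb E_i\psi\|<32\rho=\varepsilon/2 .$$

The answer is within $\varepsilon/4$ of an average of these means, and $\|\mathbb E_i\psi-\mathbb E_i\phi\|\le\varepsilon/4$. It is therefore $\varepsilon$-accurate for class $i$. $\square$

## C Base learners: proof of Theorem 2 and Theorem 3

*Proof of Theorem 2.* The base learner is projected subgradient descent, with

$$T=\lceil16\Lambda^2R^2/\varepsilon^2\rceil\quad\text{steps of size}\quad\gamma=R/(2\Lambda\sqrt T).$$

At iterate $m^s$ it queries $\nabla\ell(z,m^s)/\sigma$, and uses $\sigma$ times the answer as its gradient $a^s$. It returns the average iterate $\bar m$. The iterates stay in $\mathcal M$, so all queries are valid with $G=\Lambda/\sigma$.

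Apply Theorem 1 with accuracy $\varepsilon/(2\sigma R)$. In a run that is accurate for class $i$, the vector $a^s$ is within $\varepsilon/(2R)$ of a subgradient of $L_i$ at $m^s$, and $\|a^s\|\le2\Lambda$. For any $m\in\mathcal M$,

$$\|m^{s+1}-m\|^2\le\|m^s-m\|^2-2\gamma\langle a^s,m^s-m\rangle+4\gamma^2\Lambda^2 .$$

Summing over $s$ and using convexity,

$$L_i(\bar m)-L_i(m)\le\frac1T\sum_s\langle a^s,m^s-m\rangle+\frac\varepsilon2\le\frac{2\Lambda R}{\sqrt T}+\frac\varepsilon2\le\varepsilon .$$

The parameter $Q$ of Theorem 1 is polynomial in the one of Theorem 2. $\square$

*Proof of Theorem 3.* Let $\operatorname{clip}_\tau$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. The learner starts with $m=0$ and $r=R$. While $r>\varepsilon$, it sets $\tau=4\kappa(\sqrt{K\kappa}\,r+\sigma)$ and queries

$$\phi(u,y)=\frac{u\,\operatorname{clip}_\tau(\langle u,m\rangle-y)}{\tau\sqrt\kappa}.$$

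With $a$ equal to $\tau\sqrt\kappa$ times the answer, it updates

$$m\leftarrow m-a/\kappa,\qquad r\leftarrow\big(1-\tfrac1{2\kappa}\big)r .$$

It makes at most $\lceil2\kappa\log(R/\varepsilon)\rceil$ queries. Under every class, $\mathbb E\,\phi\phi^\top\preceq I$, so the queries are valid with $G=1$.

Apply Theorem 1 with accuracy

$$\varepsilon'=\Big(16\kappa^{3/2}\big(\sqrt{K\kappa}+\sigma/\varepsilon\big)\Big)^{-1}.$$

Since $(\varepsilon')^{-2}\le512B$, its requirements follow from those of Theorem 3. Consider a run that is accurate for class $i$. We show by induction that $e=m-m_i^*$ satisfies $\|e\|\le r$.

Given $u$, let $f(s)=\mathbb E_i[\operatorname{clip}_\tau(s-\zeta)\mid u]$. This function is Lipschitz, and $f(0)=0$ by symmetry. For almost every $s$,

$$0\le1-f'(s)=\Pr(|s-\zeta|>\tau\mid u)\le(|s|+\sigma)/\tau .$$

Thus $|f(s)-s|\le|s|(|s|+\sigma)/\tau$. Put $s=\langle u,e\rangle$. For a unit vector $v$, Cauchy–Schwarz and the moment assumptions give

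$$\big|\mathbb E_i\langle u,v\rangle(f(s)-s)\big|\le\frac{\sqrt K\kappa^{3/2}r^2+\sigma\kappa r}{\tau}=\frac r4 .$$

The error of the answer contributes at most $\tau\sqrt\kappa\,\varepsilon'\le r/4$. With $\Sigma_i=\mathbb E_i\,uu^\top$, we conclude that $\|a-\Sigma_ie\|\le r/2$. Hence

$$\|e-a/\kappa\|\le\|I-\Sigma_i/\kappa\|\,r+\frac r{2\kappa}\le\Big(1-\frac1{2\kappa}\Big)r .$$

This completes the induction. At termination, $\|e\|\le r\le\varepsilon$. $\square$

## D Lower bound: proof of Theorem 4

Write $k=2^q$ and $d=8q$. We identify $\mathbb F_2^d$ with $\{\pm1\}^d$. The binary entropy of $1/100$ is less than $1/8$. By the Gilbert–Varshamov bound, for large $q$ there is therefore a linear code $\mathcal C$ of dimension $q$ whose dual $\mathcal C^\perp$ has minimum distance at least $d/100$.

For $v_0\in\{\pm1\}^d$, consider the instance with the $k$ equally frequent classes

$$N\big(4\varepsilon v/\sqrt d,\ I\big),\qquad v\in v_0\mathcal C .$$

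Let $\mathcal M$ be the unit ball, and let $\ell(z,m)=\|z\|-\langle z,m\rangle\ge0$. These instances have the stated parameters. A model $m$ is $\varepsilon$-optimal for class $v$ exactly when $\langle v,m\rangle\ge\frac34\sqrt d$.

*A reference distribution.* Suppose instead that each data point draws its $v$ uniformly from the whole cube, and that $v_0$ is uniform and independent of the data. By Hoeffding's inequality, the probability that one of $k$ returned models is $\varepsilon$-optimal for class $v_0$ is at most

$$ke^{-9d/32}\le k^{-2}.$$

*Comparison with an instance.* A sufficient statistic for a data point is

$$X=b^{-1/2}\sum_sz_s\sim N(\alpha v,I),\qquad\alpha^2=16\varepsilon^2b/d\le2c .$$

The likelihood ratio of the instance $v_0$ to the reference distribution is

$$\frac1k\sum_{v\in v_0\mathcal C}\ \prod_{j=1}^d\big(1+v_j\tanh(\alpha X_j)\big)=\sum_{S\in\mathcal C^\perp}\ \prod_{j\in S}v_{0,j}\tanh(\alpha X_j),$$

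where dual codewords are identified with their supports. Under the reference distribution the $X_j$ are independent and symmetric, so the summands on the right are orthogonal. For $c\le1/4$,

$$\mathbb E\tanh^2(\alpha X_j)\le\alpha^2(1+\alpha^2)\le4c\le1 .$$

The $\chi^2$ divergence is thus at most $2^d(4c)^{d/100}$. This is at most $k^{-A-2}$ if $c$ is small enough in terms of $A$.

The Kullback–Leibler divergence for $k^A$ points is then at most $k^{-2}$. By Pinsker's inequality, the total variation distance is at most $1/k$. Averaged over $v_0$, any algorithm therefore succeeds with probability at most $k^{-1}+k^{-2}<1/2$. $\square$
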